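# Recoverable Robust Knapsacks with Discrete Scenarios: a Short Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recoverable robust knapsack problem, a packing may be repaired after a scenario is revealed, by deleting at most $k$ items and adding at most $\ell$. Büsing, Koster and Kutschka determined its complexity for explicitly listed scenarios. For a fixed number of scenarios it is weakly **NP**-complete. For an unbounded number it is strongly **NP**-complete, even without first stage profits or without scenario profits. Unless $\mathbf P=\mathbf{NP}$, the unbounded case has no polynomial-time approximation ratio below $(\ell+1)/\ell$, and no finite ratio if $\ell=0$.

We give a short proof of these results for every $k$ and $\ell$. The original reductions from 3SAT use auxiliary items and scenarios to exhaust the recovery budget. We show that this is unnecessary: with 0-1 data the recovery only shifts a count, and both special cases express the hitting set problem directly. As a supplement, we show that for fixed $k,\ell$ and an unbounded number of scenarios, neither special case can be approximated within $n^{1-\varepsilon}$ on $n$ items in polynomial time, unless $\mathbf P=\mathbf{NP}$.

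**keywords:** recoverable robustness, knapsack, hitting set, computational complexity

## 1 Introduction

**Motivation** A hardness proof for a recoverable problem must prevent the second stage from repairing a wrong first stage decision. One method is to force the whole recovery budget to be spent on auxiliary items. This requires gadgets and a proof that every good solution uses them as intended. For the knapsack problem one can instead leave the recovery free and compute its effect. If the profitable items of a scenario form a set $A$ with $|A|>\ell$, then $\ell$ of them can always be added. Collecting $\ell+1$ is possible exactly when the first stage solution already meets $A$. The same count applies to deletions.

**Related Results** Recoverable robustness is due to Liebchen et al. [8]. The problem considered here and its classification are due to Büsing, Koster and Kutschka [2, 3]. Our theorem references and comparisons concern their report [2]. We have not checked the full text of the journal version [3], and we know of no later simplification.

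For vanishing first stage profits, the report reduces from 3SAT with three classes of items and three families of scenarios. The families enforce, respectively, the recovery action, a truth assignment and the clauses. For vanishing scenario profits, it uses two families of scenarios and forces auxiliary items into the solution by large profits. Kasperski and Zieliński [7] treat the related recoverable selection problem with a reduction from 3SAT that also has a special recovery item and two families of scenarios.

The closest predecessor of our argument is Yu's reduction from set covering to the max-min knapsack problem, which has no recovery [9]. Aissi et al. [1] noted that it excludes every approximation ratio. Hitting set is set covering with sets and elements interchanged, so for $k=\ell=0$ our proof of Theorem 2.2 is essentially Yu's. Our contribution is to show that the same idea tolerates any recovery once the sets are large enough, and that its complemented form handles vanishing scenario profits. The sets are enlarged by the standard device of copying vertices. For a bounded number of scenarios we keep the dynamic programming idea of [9, 2] and simplify only its description and verification.

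**Model and Notation** Let $\mathbb N=\{0,1,2,\dots\}$. We write $f(X)=\sum_{i\in X}f_i$, and $\mathbf 1_A$ denotes the indicator function of $A$.

**Definition 1.1** ($(k,\ell)$-rrKP [2])**.** Let $k,\ell\in\mathbb N$. An instance consists of a set $N$ of $n$ items, first stage profits and weights $p^0,w^0:N\to\mathbb N$, a capacity $c^0\in\mathbb N$, and a nonempty, explicitly listed set $\mathcal S$ of scenarios. Each $S\in\mathcal S$ has its own profits and weights $p^S,w^S:N\to\mathbb N$ and capacity $c^S\in\mathbb N$. A *recovery* of $X\subseteq N$ in $S$ is a set $Y\subseteq N$ with
$$|X\setminus Y|\le k,\qquad |Y\setminus X|\le \ell,\qquad w^S(Y)\le c^S .$$
The set $X$ is *feasible* if $w^0(X)\le c^0$ and $X$ has a recovery in every scenario. We seek a feasible $X$ maximizing the *total profit*
$$p(X)=p^0(X)+\min_{S\in\mathcal S}\ \max\{p^S(Y): Y\text{ is a recovery of }X\text{ in }S\}.$$

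The maximum is denoted by $\mathrm{OPT}$. An algorithm has *ratio* $\rho\ge1$ if it always returns a feasible $X$ with $p(X)\ge \mathrm{OPT}/\rho$. The ratio may depend on the instance.

**Results** Section 2 proves the classification of [2], that is, its Theorems 2.2–2.4 together with the accompanying approximation bound. We keep the same theorem numbers. Hardness is shown for each fixed pair $(k,\ell)$, and therefore also holds when the pair is part of the input. The only results used without proof are the **NP**-hardness of vertex cover and of knapsack [6]. Section 3, which the classification does not need, strengthens the approximation bound for fixed $k$ and $\ell$ using the inapproximability of independent set.

## 2 Complexity of the $(k,\ell)$-rrKP

The decision version asks whether $\mathrm{OPT}\ge K$ for a given $K\in\mathbb N$. It belongs to **NP**, since a set $X$ together with one recovery per scenario is a certificate.

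A *hitting set* of a family $\mathcal A$ is a set that meets every member of $\mathcal A$.

**Lemma 2.1.** *For every $q\in\mathbb N$ the following problem is **NP**-hard. Given a finite set $N$, a nonempty family $\mathcal A$ of subsets of $N$, each with more than $q$ elements, and an integer $0\le b\le|N|$, decide whether $\mathcal A$ has a hitting set of size at most $b$.*

*Proof.* It is **NP**-hard to decide whether a graph $(V,E)$ has a vertex cover of size at most $b$ [6]. We may assume $E\neq\emptyset$ and $b\le |V|$. Put
$$N=V\times\{0,\dots,q\},\qquad \mathcal A=\{e\times\{0,\dots,q\}: e\in E\}.$$
If $C$ is a vertex cover, then $C\times\{0\}$ is a hitting set of the same size. If $H$ is a hitting set, then its projection to $V$ is a vertex cover of size at most $|H|$. □

Both reductions below take $N$ as the item set and have one scenario for each $A\in\mathcal A$. They run in polynomial time, and all profits, weights, capacities and thresholds are at most $|N|$. Hence they prove strong **NP**-hardness.

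**Theorem 2.2.** *For all $k,\ell\in\mathbb N$, the $(k,\ell)$-rrKP with an unbounded number of scenarios is strongly **NP**-complete, even if $p^0=0$. Unless $\mathbf P=\mathbf{NP}$, this case has no polynomial-time algorithm with ratio $\rho<(\ell+1)/\ell$ if $\ell\ge1$, and none with any finite ratio if $\ell=0$.*

*Proof.* Apply Lemma 2.1 with $q=\ell$ and set
$$(p^0,w^0,c^0)=(0,\mathbf 1_N,b),\qquad (p^A,w^A,c^A)=(\mathbf 1_A,0,0)\quad\text{for }A\in\mathcal A .$$
The scenario weights vanish, so $X$ is feasible if and only if $|X|\le b$. A best recovery in scenario $A$ deletes nothing and adds as many items of $A$ as possible. Therefore
$$p(X)=\min_{A\in\mathcal A}\ \min\{\,|A|,\ |X\cap A|+\ell\,\}.$$
Since $|A|>\ell$, we have $p(X)>\ell$ if and only if $X$ is a hitting set. Thus $\mathrm{OPT}\ge\ell+1$ if and only if there is a hitting set of size at most $b$.

If there is one, an algorithm with a ratio as in the statement returns a feasible $X$ with $p(X)\ge(\ell+1)/\rho>\ell$. Testing whether its output is a hitting set therefore decides the problem of Lemma 2.1. □

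For the second special case we interchange profits and weights.

**Theorem 2.3.** *For all $k,\ell\in\mathbb N$, the $(k,\ell)$-rrKP with an unbounded number of scenarios is strongly **NP**-complete, even if $p^S=0$ for every scenario $S$.*

*Proof.* Apply Lemma 2.1 with $q=k$ and set
$$(p^0,w^0,c^0)=(\mathbf 1_N,0,0),\qquad (p^A,w^A,c^A)=(0,\mathbf 1_A,|A|-k-1)\quad\text{for }A\in\mathcal A .$$
The least weight that can be reached from $X$ in scenario $A$ is $\max\{0,|X\cap A|-k\}$. Since $c^A\ge0$, a recovery exists if and only if $|X\cap A|\le|A|-1$. Hence $X$ is feasible if and only if $N\setminus X$ is a hitting set. As $p(X)=|X|$, we have $\mathrm{OPT}\ge |N|-b$ if and only if there is a hitting set of size at most $b$. □

**Bounded number of scenarios** Number the items $1,\dots,n$ and the scenarios $1,\dots,r$. Let $P=\max_{1\le s\le r}p^s(N)$ and
$$M=(c^0+1)\prod_{s=1}^r\big((c^s+1)(k+1)(\ell+1)(P+1)\big).$$

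**Theorem 2.4.** *For every fixed number $r\ge1$ of scenarios and all $k,\ell\in\mathbb N$, the $(k,\ell)$-rrKP is **NP**-complete, and an optimal solution can be computed with $O(n\,2^rM)$ arithmetic operations. In particular, the problem is solvable in pseudo-polynomial time.*

*Proof.* If all scenario profits and weights vanish, the problem is the ordinary knapsack problem, which is **NP**-hard [6].

For the algorithm, call a tuple $(X,Y_1,\dots,Y_r)$ of subsets of $N$ a *plan*. Its *state* is the vector
$$\Big(w^0(X),\ \big(w^s(Y_s),\,|X\setminus Y_s|,\,|Y_s\setminus X|,\,p^s(Y_s)\big)_{s=1}^r\Big).$$
Let $B$ be the set of the $M$ integer vectors lying coordinatewise between $0$ and $\big(c^0,(c^s,k,\ell,P)_{s=1}^r\big)$. The state lies in $B$ exactly when $w^0(X)\le c^0$ and each $Y_s$ is a recovery of $X$ in scenario $s$. Recoveries in different scenarios are chosen independently. It therefore suffices to maximize
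$$p^0(X)+\min_{1\le s\le r}p^s(Y_s)\tag{1}$$
over the plans with state in $B$. The second term depends only on the state, so we need only the largest $p^0(X)$ for each state.

Item $t$ has $2^{r+1}$ possible patterns of membership in $X,Y_1,\dots,Y_r$. Each pattern contributes a nonnegative vector $d$, and the state is the sum of these contributions over all items. Form an acyclic multigraph on $\{0,\dots,n\}\times B$. For each pattern of item $t$, draw an arc from $(t-1,v)$ to $(t,v+d)$ whenever $v,v+d\in B$. Give it length $p^0_t$ if the pattern puts $t$ in $X$, and length $0$ otherwise.

By nonnegativity, all partial sums of a state in $B$ also lie in $B$. So the paths from $(0,0)$ to $(n,v)$ correspond exactly to the plans with state $v$, and the length of a path is $p^0(X)$. One longest path computation over the at most $n2^{r+1}M$ arcs, followed by a scan of the last layer, maximizes (1). □

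This is the running time of [2], with the factors written so that they remain valid when a parameter is zero.

## 3 A Stronger Approximation Bound

The report [2] obtains no approximation bound when the scenario profits vanish. For fixed $k$ and $\ell$, the weights used in Theorem 2.3 yield one for both special cases. Encoding independent set by one packing constraint per small vertex set is a known technique; compare Chekuri and Khanna [4].

We use the following theorem of Zuckerman [10], which builds on Håstad [5]. For every $\delta>0$, unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm approximates maximum clique, or equivalently maximum independent set, within $n^{1-\delta}$ on $n$-vertex graphs.

**Theorem 3.1.** *Fix $k,\ell\in\mathbb N$ and $0<\varepsilon<1$. Unless $\mathbf P=\mathbf{NP}$, the $(k,\ell)$-rrKP with an unbounded number of scenarios has no polynomial-time algorithm with ratio $n^{1-\varepsilon}$. This holds under the restriction $p^0=0$, and also under the restriction that $p^S=0$ for all $S$.*

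*Proof.* Let $G$ be a graph on the vertex set $N$ with independence number $\alpha$. We may assume that $G$ has an edge, that $n\ge k+2$ and that $n^{\varepsilon/2}\ge 2k+\ell+1$. All other graphs are edgeless or of bounded size and can be solved exactly.

Set $w^0=0$ and $c^0=0$. For every set $A$ of $k+2$ vertices that contains an edge, create a scenario with $w^A=\mathbf 1_A$ and $c^A=|A|-k-1=1$. There are at most $n^{k+2}$ scenarios. As in the proof of Theorem 2.3, a set $X$ is feasible if and only if it contains no such $A$. This means that $X$ is independent or $|X|\le k+1$.

Take either $p^0=0$ and all $p^A=\mathbf 1_N$, or $p^0=\mathbf 1_N$ and all $p^A=0$. In both cases every feasible $X$ satisfies $|X|-k\le p(X)\le|X|+\ell$. In particular, $\alpha\le\mathrm{OPT}+k$.

Suppose an algorithm with ratio $\rho=n^{1-\varepsilon}$ returns $X$. Let $I=X$ if $|X|\ge k+2$, and let $I$ consist of any one vertex otherwise. Then $I$ is independent and nonempty, and $|X|\le|I|+k$. Hence
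$$\alpha\le\rho\,(|I|+k+\ell)+k\le(2k+\ell+1)\,\rho\,|I|\le n^{1-\varepsilon/2}\,|I| .$$
If the algorithm runs in polynomial time, Zuckerman's theorem gives $\mathbf P=\mathbf{NP}$. □

## 4 Conclusion

The strong **NP**-hardness results of Büsing, Koster and Kutschka need neither a forced recovery action nor variable and clause gadgets. For a set $A$ larger than the recovery budget, one scenario expresses that the first stage solution meets $A$, or that its complement does. A bounded number of scenarios is handled by a single longest path computation. The construction in Section 3 is polynomial only for fixed $k$, and it leaves open how the best approximation ratio behaves when $k$ is required to grow with $n$.
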